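# The Optimal Budget of Decentralized Gradient Descent under Gradient and Communication Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gradient descent (DGD) spends two resources, gradient evaluations and communication rounds, and both may be noisy. Michelusi recently asked for the least budget with which DGD reaches a root mean squared error $\varepsilon$. He obtained an upper bound with leading term $\kappa^2\sigma_{\rm c}^2\,\mathrm{DNR}/\varepsilon^4$, where $\kappa$ is the condition number, $\sigma_{\rm c}^2$ is the communication-noise variance, and DNR measures heterogeneity relative to connectivity. We determine the worst-case optimal budget up to universal constants, jointly in all these parameters and the gradient noise. The result covers every stepsize schedule in the contractive range, including consensus-only rounds. It shows that the exponent four arises only when both noises are present. With exact gradients, the optimal budget has order $\varepsilon^{-2}\ln^2(1/\varepsilon)$, and we find its exact leading constant. With noisy gradients, it has order $\kappa\sigma_{\rm c}^2\,\mathrm{DNR}/\varepsilon^4$, and we find its leading constant within a factor $1+O(1/\kappa)$.

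## I. Introduction

Sensor networks, robot teams and edge-learning systems often have to fit one model to data that stay on the devices. With $N$ agents, the task is to find

$$x^\star=\arg\min_{x\in\mathbb R^d}\frac1N\sum_{i=1}^N f_i(x),$$

where only agent $i$ has access to $f_i$. In DGD [3], [4], every agent keeps one vector, which it moves toward the vectors of its neighbors and along its own negative gradient.

Michelusi [1] put a price on each of these operations and asked for the cheapest stepsize sequence that reaches a root mean squared error (RMSE) of $\varepsilon$. He analyzed schedules whose stepsizes stay constant while the error falls by a fixed factor, and left consensus-only rounds open. At high accuracy, his budget bounds have the leading term

$$3276\,b_{\rm dgd}\,\kappa^2\,\frac{\sigma_{\rm c}^2\,\mathrm{DNR}}{\varepsilon^4},\tag{1}$$

where $b_{\rm dgd}$ is the price of one iteration. This term is the same for exact and for noisy gradients.

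We solve the worst-case version of this budget problem up to universal constants, keeping the recursion and the noise model of [1]. The mechanism is as follows. Each gradient step creates disagreement, and the mixing that removes it lets communication noise into the network average. With exact gradients, a few long steps suffice, and each needs only a logarithmic amount of mixing. Gradient noise forces many short steps, and the total mixing then grows polynomially in $1/\varepsilon$.

### A. Related Work

Small consensus stepsizes are a classical remedy for link noise [5]. For strongly convex objectives, DGD with such stepsizes has RMSE guarantees that approach or attain $O(t^{-1/4})$ [2], [6]–[8]. This is also the rate reported in the recent overview [9]. We know of no earlier lower bound for noisy-link DGD that covers general schedules, and of no faster rate for this recursion with exact gradients.

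Alternating blocks of gradient steps and consensus steps is the idea behind the nested methods of Berahas et al. [10], [11], and our schedules borrow it. The inexact-communication variant in [12] uses error correction and converges to a neighborhood of the optimum. Ren, Michelusi and Larsson [13] allocate consensus rounds under a budget by minimizing an upper bound, for exact gradients and exact links.

For exact links, the square-root dependence of the heterogeneity term on the smoothness constant appears in Koloskova et al. [14]. Quadratics with unequal Hessians were used for Local-SGD lower bounds in [15], with a constant stepsize and periodic averaging. Our hard instance is of that kind, but the argument must handle arbitrary time variation of both stepsizes.

Other algorithms can avoid the $t^{-1/4}$ rate. The gradient-tracking methods of Zhao and Liu [16] attain RMSE $O(t^{-1/2})$ by storing auxiliary vectors and transmitting rescaled differences. Our lower bounds concern the DGD recursion and do not apply to such methods.

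### B. Contributions

- We give matching upper and lower bounds on the optimal budget (Theorem 1). One schedule minimizes computation and communication simultaneously, up to constants.
- With exact gradients, we replace the $\varepsilon^{-4}$ in (1) by $\varepsilon^{-2}\ln^2(1/\varepsilon)$ and find the exact leading constant (Theorem 2(a)).
- With noisy gradients, we replace $3276\,b_{\rm dgd}\kappa^2$ by $b_{\rm c}\kappa/4$, where $b_{\rm c}\le b_{\rm dgd}$ is the price of a consensus round. We prove that the powers of $\kappa$ and $\varepsilon$ are then optimal (Theorem 2(b)).

Sec. II states the model. Sec. III treats one error scale, and Sec. IV gives the main theorems. Sec. V compares constants, and Sec. VI concludes. The proofs are in the appendices.

### C. Notation

Bold symbols denote stacked vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The symbols $O(\cdot)$ and $o(\cdot)$ in the proofs refer to $\varepsilon\to0$ with all other parameters fixed.

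## II. System Model and Budget Problem

Let $\mathbf x_t$ stack the agents' vectors. Put $f(\mathbf x)=\sum_if_i(x_i)$, $\mathbf x^\star=\mathbf 1\otimes x^\star$ and $\mathbf Q=(\mathbf I-\mathbf W)\otimes\mathbf I_d$, where $\mathbf W$ is the mixing matrix. DGD is the recursion

$$\mathbf x_{t+1}=\mathbf x_t-\gamma_t\mathbf Q\mathbf x_t-\eta_t\nabla f(\mathbf x_t)+\gamma_t\boldsymbol\epsilon_{{\rm c},t}-\eta_t\boldsymbol\epsilon_{{\rm g},t},\tag{2}$$

and its RMSE is $E_t=(\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2)^{1/2}$.

A Local-SGD iteration ($\gamma_t=0$) costs $b_{\rm g}>0$. A consensus round ($\eta_t=0$) costs $b_{\rm c}>0$. A Full-DGD iteration, in which both stepsizes are positive, costs $b_{\rm dgd}\ge\max\{b_{\rm g},b_{\rm c}\}$.

### A. Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Moreover, $\|\nabla f(\mathbf x^\star)\|\le\zeta$ and $E_0\le R$, where $\zeta,R>0$.

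**Assumption 2.** $\mathbf W$ is symmetric, nonnegative and doubly stochastic. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$ satisfy $1-\lambda_2\ge\rho>0$.

**Assumption 3.** Given the past, $\boldsymbol\epsilon_{{\rm c},t}$ and $\boldsymbol\epsilon_{{\rm g},t}$ have mean zero, and their expected squared norms are at most $\sigma_{\rm c}^2$ and $\sigma_{\rm g}^2$.

Throughout, $\kappa=L/\mu\ge4$ and $\rho\le1/2$. Any instance meets these conditions after $L$ and $\rho$ are changed by factors of at most four.

### B. Definitions

A deterministic schedule $(\eta_t,\gamma_t)_{0\le t<T}$ is *admissible* if it stays in the stepsize range used in [1]:

$$0\le\gamma_t\le1,\qquad 0\le\eta_t\le\frac{2-\gamma_t(1-\lambda_N)}{L+\mu}.$$

In particular, $\eta_t\le\bar\eta:=2/(L+\mu)$. Let $n_{\rm g}$ and $n_{\rm c}$ count the iterations with $\eta_t>0$ and with $\gamma_t>0$, respectively. The total cost is at least $\max\{b_{\rm g}n_{\rm g},b_{\rm c}n_{\rm c}\}$. The *optimal budget* is

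$$B^\star(\varepsilon)=\sup_{\text{instances}}\ \inf\{\text{total cost of an admissible schedule with }E_T\le\varepsilon\},$$

where the supremum is over all instances satisfying Assumptions 1–3.

Following [1], set $\mathrm{DNR}=\big(\frac{2\kappa\zeta}{(L+\mu)\rho}\big)^2$. For an error level $E>0$, define

$$Z(E)=\frac{\zeta}{\mu E},\qquad H(E)=Z(E)\min\{Z(E),\sqrt\kappa\},\qquad M(E)=\kappa+\frac{\sigma_{\rm g}^2}{\mu^2E^2}.$$

The central quantity of this paper is the *mixing demand*

$$\Gamma(E)=\frac{\Psi\big(M(E),H(E)\big)}{\rho},\qquad\Psi(x,y)=x\ln\Big(1+\frac yx\Big).$$

The function $\Psi$ is increasing in both arguments and homogeneous of degree one. Hence $\Gamma$ is decreasing, and

$$\ln2\cdot\min\{x,y\}\le\Psi(x,y)\le y.\tag{3}$$

We use the mean Hessian theorem [2, Sec. II-E]. It states that for all $\mathbf x,\mathbf y$ there is a symmetric $\mathbf A$ with $\mu\mathbf I\preceq\mathbf A\preceq L\mathbf I$ and $\nabla f(\mathbf x)-\nabla f(\mathbf y)=\mathbf A(\mathbf x-\mathbf y)$. Admissibility gives $\|\mathbf I-\gamma_t\mathbf Q-\eta_t\mathbf A\|\le1-\mu\eta_t$, so the noiseless update is $(1-\mu\eta_t)$-Lipschitz. We write

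$$\omega_t=\prod_{k=t}^{T-1}(1-\mu\eta_k),\qquad\text{so that}\qquad\mu\sum_{t<T}\omega_{t+1}\eta_t=1-\omega_0.\tag{4}$$

As in the error decomposition of [1, Sec. V], let $\tilde{\mathbf x}_t$ be the noiseless trajectory started at $\mathbf x^\star$. The noiseless update moves $\mathbf x^\star$ by at most $\eta_t\zeta$, so induction gives

$$\|\tilde{\mathbf x}_t-\mathbf x^\star\|\le\zeta/\mu.\tag{5}$$

## III. Single-Stage Analysis

### A. Alternating Local SGD and Consensus

The analysis in [1] compares the iterates with a fixed point. We compare them with a moving disagreement vector, which contributes to the bias only when a gradient is evaluated.

**Lemma 1.** *Suppose that each iteration is either Local SGD with $\eta_t<\bar\eta$ or a consensus round with $\gamma_t\le1/2$. Let $D_0=0$ and $D_{t+1}=e^{-\rho\gamma_t}D_t+\eta_t\zeta$. Then*

$$E_T\le D_T+\Big(\omega_0^2E_0^2+\sum_{t<T}\omega_{t+1}^2\Big[\frac{\eta_t(L-\mu)}{2-\eta_t(L+\mu)}D_t^2+\eta_t^2\sigma_{\rm g}^2+\gamma_t^2\sigma_{\rm c}^2\Big]\Big)^{1/2}.$$

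*Proof.* See Appendix A.

A *cycle* consists of $p$ Local-SGD iterations with stepsize $\eta$, followed by $q$ consensus rounds with stepsize $\theta/(\rho q)\le1/2$. These rounds shrink disagreement by a factor of at least $e^{\theta}$. They inject noise of total variance at most $\theta^2\sigma_{\rm c}^2/(\rho^2q)$. Thus $\theta$ controls the bias and $q$ controls the noise.

**Lemma 2.** *After $J$ identical cycles with $\eta\le1/L$ and $\theta>0$, the noiseless trajectory satisfies both*

$$\|\tilde{\mathbf x}-\mathbf x^\star\|\le2\sqrt\kappa\,\eta\zeta\Big(\frac{p}{e^\theta-1}+p-1\Big)\tag{6}$$

*and*

$$\|\tilde{\mathbf x}-\mathbf x^\star\|^2\le\frac{J(p\eta\zeta)^2}{1-e^{-2\theta}}.\tag{7}$$

*Proof.* See Appendix A.

**Halving the error.** To go from RMSE $2E$ to RMSE $E$, evaluate $Z,H,M$ at $E$ and run $J$ cycles with the following parameters.

| Case | $J$ | $p$ | $\theta$ |
|---|---|---|---|
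| $Z\le1/2$ | $1$ | $\lceil64M\rceil$ | $0$ (no consensus) |
| $Z>1/2$ and $H\le M$ | $\lceil20H\rceil$ | $\lceil64M/J\rceil$ | $1$ |
| $H>M$ | $\lceil64M\rceil$ | $1$ | $\ln(1+H/M)$ |

In all three cases, take

$$\eta=\frac2{\mu Jp},\qquad q=\Big\lceil\frac{2\theta}\rho+\frac{16J\theta^2\sigma_{\rm c}^2}{\rho^2E^2}\Big\rceil.$$

**Lemma 3.** *If this stage starts with RMSE at most $2E$, it ends with RMSE at most $E$. It uses $\lesssim M(E)$ Local-SGD iterations and $\lesssim\Gamma(E)+\sigma_{\rm c}^2\Gamma(E)^2/E^2$ consensus rounds.*

*Proof.* See Appendix B.

### B. The Mixing That Every Schedule Needs

Let $N$ be even, $d=3$ and $\mathbf W=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top/N$. Choose signs $\xi_i\in\{\pm1\}$ with zero sum. For $\alpha,\beta>0$ with $1+\alpha^2+\beta^2\le\kappa$, define

$$f_i(x)=\frac\mu2\|x\|^2+\frac\mu2\big(\alpha x^{(1)}-\xi_i\beta x^{(2)}\big)^2-\frac{\xi_i\zeta}{\sqrt N}x^{(2)}.\tag{8}$$

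Then $x^\star=0$ and $\|\nabla f(\mathbf x^\star)\|=\zeta$. All agents start at $(0,0,R/\sqrt N)$. Both noises act on the third coordinate only and are common to all agents. They are centered Gaussian with variances $\sigma_{\rm c}^2/N$ and $\sigma_{\rm g}^2/N$, independent of each other and over time. Assumptions 1–3 hold.

The first two coordinates of agent $i$ equal $(u_t,\xi_iv_t)/\sqrt N$, where $u_0=v_0=0$ and

$$\begin{aligned}u_{t+1}&=(1-a_1\eta_t)u_t+c\eta_tv_t,\\ v_{t+1}&=(1-a_2\eta_t-\rho\gamma_t)v_t+c\eta_tu_t+\eta_t\zeta.\end{aligned}\tag{9}$$

Here $a_1=\mu(1+\alpha^2)$, $a_2=\mu(1+\beta^2)$ and $c=\mu\alpha\beta$. Adding the third coordinate gives the exact error

$$E_T^2=u_T^2+v_T^2+\omega_0^2R^2+\sum_{t<T}\omega_{t+1}^2\big(\eta_t^2\sigma_{\rm g}^2+\gamma_t^2\sigma_{\rm c}^2\big).\tag{10}$$

The disagreement $v_t$ feeds the common bias $u_t$, which consensus cannot remove. The next lemma quantifies the mixing needed to keep $v_t$ small.

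**Lemma 4.** *Let $I=\{t_0,\dots,t_1-1\}$, and let $\pi_t\in[0,1]$ be nondecreasing on $I$. Suppose that $y_t,\ell_t,\zeta'\ge0$ and $y_{t+1}\ge e^{-\ell_t}y_t+\eta_t\zeta'$ for $t\in I$. Then, for every $\delta>0$,*

$$\sum_{t\in I}\pi_t\ell_t\ge\sum_{t\in I}\pi_t\ln\Big(1+\frac{\eta_t\zeta'}{\delta+y_t}\Big)-\ln\Big(1+\frac{y_{t_1}}\delta\Big).$$

*Proof.* See Appendix B.

## IV. Multi-Stage Budget Complexity

### A. The Optimal Budget

**Theorem 1.** *Let $0<\varepsilon\le\frac1{32}\min\{R,\zeta/\mu\}$ and $S=\lceil\log_2(R/\varepsilon)\rceil$. Define*

$$T_{\rm g}=\kappa\ln\frac R\varepsilon+\frac{\sigma_{\rm g}^2}{\mu^2\varepsilon^2},\qquad T_{\rm c}=\sum_{s=0}^{S-1}\Gamma(2^s\varepsilon)+\frac{\sigma_{\rm c}^2\,\Gamma(\varepsilon)^2}{\varepsilon^2}.$$

*(i) A single admissible schedule without Full-DGD iterations attains $E_T\le\varepsilon$ on every instance, with $n_{\rm g}\lesssim T_{\rm g}$ and $n_{\rm c}\lesssim T_{\rm c}$.*

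*(ii) There is an instance of the form (8) on which every admissible schedule with $E_T\le\varepsilon$ has $n_{\rm g}\gtrsim T_{\rm g}$ and $n_{\rm c}\gtrsim T_{\rm c}$.*

*Consequently,*

$$\boxed{B^\star(\varepsilon)\asymp b_{\rm g}T_{\rm g}+b_{\rm c}T_{\rm c}.}$$

*Proof.* See Appendix C. The universal constants are not optimized.

By (3), $\Gamma(E)\le\sqrt{\kappa\,\mathrm{DNR}}/E$. The stage lengths in [1] have order $\kappa\sqrt{\mathrm{DNR}}/E$ in the DNR-dominated regime and $\kappa^2\sigma_{\rm c}^2\mathrm{DNR}/E^4$ in the communication-noise-dominated regime. Our two communication terms are therefore smaller by factors of order at least $\sqrt\kappa$ and $\kappa$, respectively.

**Remark 1.** The schedule in [1] also uses the distance $E^{\rm loc}$ between the local minimizers and $\mathbf x^\star$. If it is known, one can run the Local-SGD phase of [1] first and then apply part (i) with $R\asymp E^{\rm loc}$.

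### B. Operating Regimes

Suppose that $0<\sigma_{\rm g}\le\zeta$, and define the thresholds

$$\varepsilon_{\rm I}=\frac{\zeta}{\sqrt{\mu L}},\qquad\varepsilon_{\rm II}=\frac{\sigma_{\rm g}}{\sqrt{\mu L}},\qquad\varepsilon_{\rm III}=\frac{\sigma_{\rm g}^2}{\zeta\sqrt{\mu L}}.$$

Evaluating $\Gamma$ gives four regimes. The last column shows how the communication-noise term of $T_{\rm c}$ scales, with logarithms omitted.

| Accuracy | Order of $\rho\,\Gamma(\varepsilon)$ | Scaling |
|---|---|---|
| $\varepsilon\ge\varepsilon_{\rm I}$ | $\zeta^2/(\mu\varepsilon)^2$ | $\varepsilon^{-6}$ |
| $\varepsilon_{\rm II}\le\varepsilon\le\varepsilon_{\rm I}$ | $\kappa\ln(1+\varepsilon_{\rm I}/\varepsilon)$ | $\varepsilon^{-2}$ |
| $\varepsilon_{\rm III}\le\varepsilon\le\varepsilon_{\rm II}$ | $\frac{\sigma_{\rm g}^2}{\mu^2\varepsilon^2}\ln(1+\varepsilon/\varepsilon_{\rm III})$ | $\varepsilon^{-6}$ |
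| $\varepsilon\le\varepsilon_{\rm III}$ | $\sqrt\kappa\,\zeta/(\mu\varepsilon)$ | $\varepsilon^{-4}$ |

If $\sigma_{\rm g}>\zeta$, the two middle regimes disappear and the last one begins at $\varepsilon_{\rm I}$. If $\sigma_{\rm g}=0$, the second regime extends to all $\varepsilon\le\varepsilon_{\rm I}$.

### C. Leading Constants at High Accuracy

**Theorem 2.** *Let $\sigma_{\rm c}>0$, and let $\varepsilon\to0$ with all other parameters fixed.*

*(a) If $\sigma_{\rm g}=0$, then*

$$B^\star(\varepsilon)=(1+o(1))\,b_{\rm c}\,\frac{(\kappa+1)^2}{4}\,\frac{\sigma_{\rm c}^2\ln^2(1/\varepsilon)}{\rho^2\varepsilon^2}.$$

*(b) If $\sigma_{\rm g}>0$, then*

$$\kappa-\frac53-o(1)\ \le\ \frac{32}{27}\cdot\frac{\mu^2\rho^2\varepsilon^4}{b_{\rm c}\sigma_{\rm c}^2\zeta^2}\,B^\star(\varepsilon)\ \le\ \kappa-1+o(1).$$

*Both upper bounds are attained by schedules that depend only on $\varepsilon$ and the parameters in Assumptions 1–3.*

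*Proof.* See Appendix D.

We have $\zeta^2/(\mu\rho)^2=\frac{(\kappa+1)^2}{4\kappa^2}\mathrm{DNR}$ and $(\kappa-1)(\kappa+1)^2\le\frac{32}{27}\kappa^3$. Part (b) therefore gives

$$B^\star(\varepsilon)\le\Big(\frac14+o(1)\Big)\,b_{\rm c}\,\kappa\,\frac{\sigma_{\rm c}^2\,\mathrm{DNR}}{\varepsilon^4}.$$

**Remark 2 (Independent noise).** Take $N=2$ in (8) and make the two agents' noises independent. Then (10) holds as a lower bound with both variances halved, so Theorem 1(ii) remains valid. The lower-bound constants in Theorem 2 use common noise, which Assumption 3 permits.

**Remark 3 (Growing batches).** Suppose the model is extended so that a gradient step may average $k$ independent samples at cost $kb_{\rm g}$. Apply Lemma 3 with variance $\sigma_{\rm g}^2/k$ and $k=\lceil M(E)/\kappa\rceil$. The computation cost remains $\lesssim b_{\rm g}T_{\rm g}$, while $T_{\rm c}$ falls to the order it has for $\sigma_{\rm g}=0$. The budget is then $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ even with noisy gradients.

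## V. Numerical Comparison

The table evaluates the coefficient of $\sigma_{\rm c}^2\mathrm{DNR}/\varepsilon^4$ for $\sigma_{\rm g}>0$ and $b_{\rm c}=b_{\rm dgd}=1$. The entries are computed from the asymptotic formulas and are not simulation results.

| $\kappa$ | Bound (1) from [1] | Theorem 2(b), upper | Theorem 2(b), lower |
|---|---|---|---|
| 4 | $5.2\times10^4$ | 0.99 | 0.77 |
| 10 | $3.3\times10^5$ | 2.30 | 2.13 |
| 100 | $3.3\times10^7$ | 21.30 | 21.16 |

## VI. Concluding Remarks

The worst-case communication budget of noisy DGD is governed by one quantity, the mixing demand $\Gamma$. Gradient noise enters this quantity by limiting the length of a step, and it thereby decides whether link noise costs roughly $\varepsilon^{-2}$ or $\varepsilon^{-4}$ rounds. The lower bounds do not cover stepsizes outside the contractive range or stepsizes chosen from the observed iterates. Those cases remain open, as does the gap between $\kappa-5/3$ and $\kappa-1$ in Theorem 2(b).

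## Appendix A: Proofs of Lemmas 1 and 2

Let $\mathcal V$ be the space of stacked vectors whose blocks sum to zero. It contains $\mathbf g=\nabla f(\mathbf x^\star)$. For $\gamma\le1/2$, the matrix $\mathbf I-\gamma\mathbf Q$ is the identity on $\mathcal V^\perp$, and its eigenvalues on $\mathcal V$ lie in $[0,1-\rho\gamma]$.

*Proof of Lemma 1.* Define $\mathbf d_0=\mathbf 0$ and

$$\mathbf d_{t+1}=\big((1-\mu\eta_t)\mathbf I-\gamma_t\mathbf Q\big)\mathbf d_t-\eta_t\mathbf g.$$

Only one stepsize is nonzero at a time, so $\mathbf d_t\in\mathcal V$ and $\|\mathbf d_t\|\le D_t$. Put $\mathbf y_t=\mathbf x_t-\mathbf x^\star-\mathbf d_t$.

In a consensus round, $\mathbf y_{t+1}=(\mathbf I-\gamma_t\mathbf Q)\mathbf y_t+\gamma_t\boldsymbol\epsilon_{{\rm c},t}$. Hence $\mathbb E\|\mathbf y_{t+1}\|^2\le\mathbb E\|\mathbf y_t\|^2+\gamma_t^2\sigma_{\rm c}^2$.

In a Local-SGD iteration, put $r=1-\mu\eta_t$. The mean Hessian theorem gives

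$$\mathbf y_{t+1}=r\mathbf y_t-\mathbf B(\mathbf y_t+\mathbf d_t)-\eta_t\boldsymbol\epsilon_{{\rm g},t},\qquad\mathbf 0\preceq\mathbf B\preceq\eta_t(L-\mu)\mathbf I.$$

Work in an orthonormal eigenbasis of $\mathbf B$. Let $\nu$ be an eigenvalue, and let $y,z$ be the corresponding coordinates of $\mathbf y_t,\mathbf d_t$. Then $2r-\nu\ge2-\eta_t(L+\mu)>0$, and

$$r^2y^2+\frac{r^2\nu}{2r-\nu}z^2-\big((r-\nu)y-\nu z\big)^2=\frac{\nu\big((2r-\nu)y+(r-\nu)z\big)^2}{2r-\nu}\ge0.$$

Summing over coordinates and using $r\le1$ and Assumption 3, we obtain

$$\mathbb E\|\mathbf y_{t+1}\|^2\le r^2\,\mathbb E\|\mathbf y_t\|^2+\frac{\eta_t(L-\mu)}{2-\eta_t(L+\mu)}D_t^2+\eta_t^2\sigma_{\rm g}^2.$$

Unroll the two recursions and use $E_T\le D_T+(\mathbb E\|\mathbf y_T\|^2)^{1/2}$. ∎

*Proof of Lemma 2.* A cycle maps $D$ to $e^{-\theta}(D+p\eta\zeta)$. Thus $D_t\le p\eta\zeta/(e^\theta-1)$ at cycle boundaries. When a gradient is evaluated, $D_t$ exceeds this bound by at most $(p-1)\eta\zeta$.

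For $\eta\le1/L$, the coefficient of $D_t^2$ in the bracket of Lemma 1 is at most $\eta_tL$. By (4), $\sum_t\omega_{t+1}^2\eta_tL\le\kappa$. Lemma 1 with no noise and $E_0=0$ gives (6), since $1+\sqrt\kappa\le2\sqrt\kappa$.

For (7), consider a step $\mathbf x^+=\mathbf x-\eta\nabla f(\mathbf x)$. Smoothness gives $f(\mathbf x^+)\le f(\mathbf x)-\frac\eta2\|\nabla f(\mathbf x)\|^2$. Together with convexity, this yields

$$\|\mathbf x^+-\mathbf x^\star\|^2\le\|\mathbf x-\mathbf x^\star\|^2-2\eta\big(f(\mathbf x^+)-f(\mathbf x^\star)\big).$$

Let $\mathbf x'$ be the point after the $p$ gradient steps of a cycle, and let $z$ be the norm of its projection on $\mathcal V$. Each of those steps satisfies

$$f(\mathbf x^+)-f(\mathbf x^\star)\ge f(\mathbf x')-f(\mathbf x^\star)\ge\mathbf g^\top(\mathbf x'-\mathbf x^\star)\ge-\zeta z.$$

The gradient steps therefore raise the squared distance to $\mathbf x^\star$ by at most $2p\eta\zeta z$. The consensus rounds lower it by at least $(1-e^{-2\theta})z^2$. Maximizing over $z$, the net increase per cycle is at most $(p\eta\zeta)^2/(1-e^{-2\theta})$. ∎

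## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Since $Jp\ge64M$, we have $\eta\le1/(32L)$. Start $\tilde{\mathbf x}$ at $\mathbf x^\star$ when the stage begins. Only one noise acts in each iteration. By contraction and Assumption 3, at the end of the stage

$$\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2\le e^{-4}(2E)^2+\frac{4\sigma_{\rm g}^2}{\mu^2Jp}+\frac{J\theta^2\sigma_{\rm c}^2}{\rho^2q}\le\Big(4e^{-4}+\frac18\Big)E^2\le\frac{E^2}4.$$

The communication term is absent in the first case. It remains to show $\|\tilde{\mathbf x}-\mathbf x^\star\|\le E/2$. Note that $p\eta\zeta=2ZE/J$.

- In the first case, (5) gives the bound $ZE\le E/2$.
- In the second case, (6) gives $6.4\sqrt\kappa ZE/J$ and (7) gives $(4.7Z^2/J)^{1/2}E$. Since $J\ge20\min\{\sqrt\kappa Z,Z^2\}$, one of these is at most $E/2$.
- In the third case, $H>\kappa$ forces $H=\sqrt\kappa Z$. Then (6) gives $4ME/J\le E/16$.

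We now count iterations. In the second case $H>1/4$, so $J\le24H\le24M$. Hence $Jp\le88M$ in all cases. In the last two cases $\theta/\rho\ge1$, and (3) and the definition of $\Gamma$ give $J\theta/\rho\le65\,\Gamma(E)$. The claim follows from

$$Jq\le\frac{3J\theta}\rho+16\Big(\frac{J\theta}\rho\Big)^2\frac{\sigma_{\rm c}^2}{E^2}.\qquad∎$$

*Proof of Lemma 4.* Put $\psi_t=\ln(1+y_t/\delta)\ge0$. Since $\delta+y_{t+1}\ge e^{-\ell_t}(\delta+y_t+\eta_t\zeta')$, we have

$$\ell_t\ge\ln\Big(1+\frac{\eta_t\zeta'}{\delta+y_t}\Big)-(\psi_{t+1}-\psi_t).$$

Multiply by $\pi_t$ and sum. Summation by parts gives $\sum_{t\in I}\pi_t(\psi_{t+1}-\psi_t)\le\psi_{t_1}$. ∎

## Appendix C: Proof of Theorem 1

For part (i), apply Lemma 3 with $E=2^s\varepsilon$ for $s=S-1,\dots,0$. We have $\sum_sM(2^s\varepsilon)\lesssim T_{\rm g}$. Since $\Gamma$ is decreasing, the communication-noise terms sum to at most $\frac43\sigma_{\rm c}^2\Gamma(\varepsilon)^2/\varepsilon^2$.

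For part (ii), put $m=\min\{Z(\varepsilon),\sqrt\kappa\}\ge2$. Use (8) with $\alpha=1/2$ and $\beta=m/3000$, and fix an admissible schedule with $E_T\le\varepsilon$.

**Step 1: Positivity.** Since $\kappa\ge4$ and $\rho\le1/2$, we have $a_1\eta_t\le1/2$, $a_2\eta_t\le0.41$ and $\rho\gamma_t\le1/2$. All coefficients in (9) are thus nonnegative, and $u_t,v_t\ge0$. We will use

$$1-x\ge4^{-x}\ \text{ on }[0,\tfrac12],\qquad1-x\ge e^{-3x}\ \text{ on }[0,0.91].$$

Define

$$w_t=\prod_{k=t}^{T-1}(1-a_1\eta_k)\le\omega_t,\qquad\ell_t=-\ln(1-a_2\eta_t-\rho\gamma_t).$$

Then $\ell_t\le3(a_2\eta_t+\rho\gamma_t)$, and (9) and (10) give

$$c\sum_{t<T}w_{t+1}\eta_tv_t=u_T\le\varepsilon.\tag{11}$$

**Step 2: Gradient evaluations.** By (10), $4^{-\mu\bar\eta n_{\rm g}}\le\omega_0\le\varepsilon/R$. Hence $n_{\rm g}\gtrsim\kappa\ln(R/\varepsilon)$. By (4), $\sum_t\omega_{t+1}\eta_t\ge1/(2\mu)$. Cauchy–Schwarz and (10) then give $n_{\rm g}\ge\sigma_{\rm g}^2/(2\mu\varepsilon)^2$. Thus $n_{\rm g}\gtrsim T_{\rm g}$.

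**Step 3: Cutting the schedule into stages.** For $j\ge0$, put

$$\varepsilon_j=32^j\varepsilon,\qquad Z_j=Z(\varepsilon_j),\qquad h_j=\frac{\beta Z_j}{50},\qquad I_j=\{t:32^{-j-1}<w_{t+1}\le32^{-j}\}.$$

Note that $H(\varepsilon_j)\le mZ_j\lesssim h_j$.

Suppose that $\varepsilon_{j+1}\le R$, so that $w_0\le32^{-j-1}$. The sequence $w_t$ is nondecreasing, ends at $1$, and at most doubles in each step. Hence $I_j$ is a nonempty interval $\{t_0,\dots,t_1-1\}$, and $1/64\le w_{t_0}/w_{t_1}\le1/16$. With $\tau=\sum_{I_j}\eta_t$, this ratio also lies between $4^{-a_1\tau}$ and $e^{-a_1\tau}$. Therefore

$$1.6\le\mu\tau\le10/3.$$

Let $M'=\tau^2/\sum_{I_j}\eta_t^2$. Then $M'\ge\tau/\bar\eta\ge0.8(\kappa+1)\ge4$. Also, (10) gives $\sigma_{\rm g}^2\sum_{I_j}\eta_t^2\le\varepsilon_{j+1}^2$, so $M'\ge\sigma_{\rm g}^2/(20\mu\varepsilon_j)^2$. Together these show $M'\gtrsim M(\varepsilon_j)$.

Define $y_{t_0}=0$ and $y_{t+1}=e^{-\ell_t}y_t+\eta_t\zeta$. Then $y_t\le v_t$ and $y_{t_1}\le\tau\zeta$. Set

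$$\delta=\frac{\varepsilon_{j+1}}{c\tau},\qquad h=\frac{\tau\zeta}{2\delta}=\frac{(\mu\tau)^2\beta Z_j}{128}\ge h_j.$$

Under the probability weights $\eta_t/\tau$ on $I_j$, the mean of $\eta_t$ is $\tau/M'$. By (11), the mean of $\delta+y_t$ is at most $2\delta$. The function

$$(\eta,y)\mapsto\frac1\eta\ln\Big(1+\frac{\eta\zeta}y\Big)=\int_0^\zeta\frac{dz}{y+\eta z}$$

is jointly convex, and it decreases in $y$. Jensen's inequality therefore gives

$$\sum_{I_j}\ln\Big(1+\frac{\eta_t\zeta}{\delta+y_t}\Big)\ge\Psi(M',h).$$

Apply Lemma 4 with $\pi_t=1$ and use $3a_2\tau\le10(1+\beta^2)$. This yields

$$3\rho\sum_{I_j}\gamma_t\ge\Psi(M',h)-\ln(1+2h)-10-10\beta^2.\tag{12}$$

**Step 4: Regular stages.** Call $j$ *regular* if $\varepsilon_{j+1}\le R$, $Z_j\ge m$ and $h_j\ge10^6$. For regular $j$, we have $(1+h/4)^2/(1+2h)\ge h/32\ge e^{10}$. Since $M'\ge4$,

$$\tfrac12\Psi(M',h)\ge2\ln(1+h/4)\ge\ln(1+2h)+10.$$

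Moreover, $h\ge\beta m/50=60\beta^2$ and $M'\ge0.8m^2\ge60\beta^2$. By (3), $\frac14\Psi(M',h)\ge10\beta^2$. The right side of (12) is thus at least $\frac14\Psi(M',h)$. Monotonicity and homogeneity of $\Psi$ give

$$\sum_{I_j}\gamma_t\gtrsim\Gamma(\varepsilon_j).\tag{13}$$

**Step 5: The last stage.** We show that (13) holds for $j=0$ even if this index is not regular. In that case $h_0<10^6$, so $\rho\Gamma(\varepsilon)\lesssim1$. Also $\beta^4\le(Z_0/3000)^3\beta\le Z_0^2/540$. Since $Z_0\ge32$, it follows that $1+\beta^2\le Z_0/13$, that is, $\zeta/a_2\ge13\varepsilon$.

Next,

$$1-a_2\eta_t-\rho\gamma_t\ge(1-a_2\eta_t)\Big(1-\frac{\rho\gamma_t}{0.59}\Big)\ge(1-a_2\eta_t)e^{-6\rho\gamma_t}.$$

The interval $I_0$ ends at $T-1$. Unrolling the recursion for $v_t$ over it gives

$$\varepsilon\ge v_T\ge e^{-6\rho\sum_{I_0}\gamma_t}\,\frac{\zeta}{a_2}\big(1-e^{-a_2\tau}\big)\ge10\,\varepsilon\,e^{-6\rho\sum_{I_0}\gamma_t}.$$

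Hence $\rho\sum_{I_0}\gamma_t\gtrsim1$, which proves (13) for $j=0$.

**Step 6: Communication rounds.** Cauchy–Schwarz and (10) give $\sigma_{\rm c}^2(\sum_{I_0}\gamma_t)^2\le n_{\rm c}(32\varepsilon)^2$. Therefore $n_{\rm c}\gtrsim\sigma_{\rm c}^2\Gamma(\varepsilon)^2/\varepsilon^2$.

The intervals $I_j$ are disjoint and $\gamma_t\le1$, so we also have

$$n_{\rm c}\gtrsim\Gamma(\varepsilon)+\sum_{j\text{ regular}}\Gamma(\varepsilon_j).$$

It remains to bound the sum of $\Gamma(\varepsilon_j)$ over the irregular indices with $\varepsilon_j<R$. We use (3) and geometric summation.

- At most one of them has $\varepsilon_{j+1}>R$. It contributes at most $\Gamma(\varepsilon)$.
- Those with $Z_j<m$ contribute at most $\sum Z_j^2/\rho\le2m^2/\rho$.
- Those with $h_j<10^6$ contribute $\lesssim\sum h_j/\rho\lesssim1/\rho$.

Since $1\le m^2\le\min\{M(\varepsilon),H(\varepsilon)\}$, each contribution is $\lesssim\Gamma(\varepsilon)$. Finally, monotonicity gives $\sum_{s<S}\Gamma(2^s\varepsilon)\le5\sum_{j:\,\varepsilon_j<R}\Gamma(\varepsilon_j)$. Hence $n_{\rm c}\gtrsim T_{\rm c}$. ∎

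## Appendix D: Proof of Theorem 2

Write $\Lambda=\ln(1/\varepsilon)$, and let $\varepsilon$ be small.

### Upper bounds

Choose $0<\eta<\bar\eta$ and $\Delta,K>0$. Put $r=1-\mu\eta$ and $n=\lceil2\Lambda/(\mu\eta)\rceil$. Run $n$ cycles with $p=1$, indexed backward by $j=n-1,\dots,0$, with parameters

$$\theta_j=\ln\Big(r^{-1/3}+\frac{\eta\zeta r^{j/3}}\Delta\Big)+\mathbb 1_{\{j=0\}}\ln\Lambda,\qquad q_j=\Big\lceil\frac{2\theta_j}\rho+\frac{Kr^j\theta_j}G\Big\rceil,\qquad G=\sum_jr^j\theta_j.$$

By induction, $D_t\le\Delta r^{-(j+1)/3}$ at the start of cycle $j$, and $D_T\le\Delta/\Lambda$. Throughout cycle $j$ we have $\omega_{t+1}=r^j$. Lemma 1 gives

$$E_T\le\frac\Delta\Lambda+\Big(\varepsilon^4R^2+\frac{\eta(L-\mu)}{2-\eta(L+\mu)}\cdot\frac{r^{-2/3}\Delta^2}{1-r^{4/3}}+\frac{\eta\sigma_{\rm g}^2}\mu+\frac{\sigma_{\rm c}^2G^2}{\rho^2K}\Big)^{1/2}.\tag{14}$$

The cost is at most $b_{\rm c}K+O(n+\sum_j\theta_j)$.

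*Part (a).* Fix $\eta$ and take $\Delta=\varepsilon/\Lambda$. Then $\theta_j\le(1+o(1))\Lambda$ uniformly in $j$, so $G\le(1+o(1))\Lambda/(\mu\eta)$. The first three terms under the root in (14) are $o(\varepsilon^2)$. Thus $E_T\le\varepsilon$ for some

$$K=(1+o(1))\frac{\sigma_{\rm c}^2\Lambda^2}{(\mu\eta\rho\varepsilon)^2}.$$

The remaining cost is $O(\Lambda^2)$. Letting $\eta\uparrow\bar\eta$ after $\varepsilon\to0$ gives the constant $(\mu\bar\eta)^{-2}=(\kappa+1)^2/4$.

*Part (b).* Take $\eta=\varepsilon^3$ and $\Delta^2=4\varepsilon^2/(3(\kappa-1))$. The second term under the root in (14) is

$$(1+o(1))\tfrac38(\kappa-1)\Delta^2=(\tfrac12+o(1))\varepsilon^2,$$

and the first and third terms are $o(\varepsilon^2)$. Using $\ln x\le x-1$,

$$G\le\ln\Lambda+O(1)+\frac{\eta\zeta}{\Delta(1-r^{4/3})}=(1+o(1))\frac{3\zeta}{4\mu\Delta}.$$

Hence $E_T\le\varepsilon$ for some

$$K=(1+o(1))\frac{2\sigma_{\rm c}^2}{\rho^2\varepsilon^2}\Big(\frac{3\zeta}{4\mu\Delta}\Big)^2=(1+o(1))\frac{27}{32}(\kappa-1)\frac{\sigma_{\rm c}^2\zeta^2}{\mu^2\rho^2\varepsilon^4}.$$

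The remaining cost is $O(\Lambda\varepsilon^{-3})$.

### Lower bounds

Use instance (8). For part (a), fix $\alpha\in(0,1/2]$ and $\beta=1/100$. For part (b), take $\alpha^2=2/3$ and $\beta^2=\kappa-5/3$. Consider any admissible schedule with $E_T\le\varepsilon$. All estimates below are uniform over such schedules. We keep the notation $w_t$ and $\ell_t$ of Appendix C.

For $x\in\{0.7,0.8,0.9\}$, let $t[x]$ be the first $t$ with $\omega_{t+1}\ge\varepsilon^x$. Since $\omega_0\le\varepsilon/R$ and $\mu\bar\eta\le0.4$, we have $0.6\,\varepsilon^x\le\omega_{t[x]}<\varepsilon^x$. By (10), $\gamma_t=O(\varepsilon^{0.1})$ for $t\ge t[0.9]$. Put $t_0=t[0.7]$ and $I=\{t_0,\dots,T-1\}$.

**Step 1: Positivity on $I$.** We claim that, for some $\zeta'=(1-o(1))\zeta$ and all $t\in I$,

$$v_t\ge0,\qquad v_{t+1}\ge e^{-\ell_t}v_t+\eta_t\zeta',\tag{15}$$

and that

$$c\sum_Iw_{t+1}\eta_tv_t\le|u_T|+o(\varepsilon).\tag{16}$$

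In part (a), Step 1 of Appendix C applies unchanged and proves both statements with $\zeta'=\zeta$.

In part (b), (10) also gives $\eta_t=O(\varepsilon^{0.1})$ for $t\ge t[0.9]$. From that time on, the coefficients in (9) are nonnegative. By (5), $\|(u_t,v_t)\|\le\zeta/\mu$ at all times. For $t\ge t[0.9]$, the state is therefore a nonnegative forced response plus a homogeneous response. By contraction, the latter has norm at most $(\zeta/\mu)\,\omega_{t[0.9]}/\omega_t$.

It follows that $u_t\ge-O(\varepsilon^{0.1})$ for $t\ge t[0.8]$. The second inequality of (15) thus holds from time $t[0.8]$ on, with $\zeta'=\zeta-O(\varepsilon^{0.1})$. While $v_t$ is negative, it increases by at least $\eta_t\zeta'$ per step, and once nonnegative it stays so. The sum of $\eta_t$ over $t[0.8]\le t<t_0$ tends to infinity, because $\omega_{t[0.8]}/\omega_{t_0}\to0$. Hence $v_t\ge0$ on $I$.

Bernoulli's inequality gives $w_t\le\omega_t^{5/3}$, so $w_{t_0}\le\varepsilon^{7/6}$. Now (16) follows from $u_T=w_{t_0}u_{t_0}+c\sum_Iw_{t+1}\eta_tv_t$.

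**Step 2: Weighted mixing.** In both parts, $a_2\eta_t+\rho\gamma_t\le0.91$ and $\gamma_t=o(1)$ on $I$. Since $-\ln(1-x)=x+O(x^2)$ on $[0,0.91]$, we have $\ell_t\le(1+o(1))\rho\gamma_t+O(\eta_t)$. Put $\delta=\varepsilon/\Lambda$ and

$$Y=\rho\sum_I\omega_{t+1}\gamma_t,\qquad X=\sum_I\omega_{t+1}\ln\Big(1+\frac{\eta_t\zeta'}{\delta+v_t}\Big).$$

Apply Lemma 4 with $\pi_t=\omega_{t+1}$ and $y_t=v_t$. Using (4) and $v_T\le\varepsilon$, we get

$$(1+o(1))Y\ge X-O(\ln\Lambda).\tag{17}$$

Cauchy–Schwarz in (10) gives

$$\varepsilon^2\ge u_T^2+\frac{\sigma_{\rm c}^2Y^2}{\rho^2n_{\rm c}}.\tag{18}$$

**Step 3: Part (a).** Concavity of the logarithm and $\omega_{t+1}\ge w_{t+1}$ give

$$X\ge\frac1{\bar\eta}\sum_Iw_{t+1}\eta_t\ln\Big(1+\frac{\bar\eta\zeta}{\delta+v_t}\Big).$$

The weights $w_{t+1}\eta_t$ sum to $(1-w_{t_0})/a_1=(1-o(1))/a_1$. By (16), the weighted mean of $\delta+v_t$ is $O(\varepsilon)$. The logarithm above is convex in $\delta+v_t$, so Jensen's inequality gives $X\ge(1-o(1))\Lambda/(a_1\bar\eta)$. By (17) and (18),

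$$n_{\rm c}\ge(1-o(1))\frac{(\kappa+1)^2}{4(1+\alpha^2)^2}\cdot\frac{\sigma_{\rm c}^2\Lambda^2}{\rho^2\varepsilon^2}.$$

The cost is at least $b_{\rm c}n_{\rm c}$, and $\alpha$ can be taken arbitrarily small. This proves (a).

**Step 4: Part (b).** Put $\phi_t=\sqrt{\omega_tw_t}$. The inequality $\ln(1+x)\ge x/(1+x)$ and Cauchy–Schwarz give

$$X\cdot\sum_Iw_{t+1}\eta_t(\delta+v_t+\eta_t\zeta')\ge\zeta'\Big(\sum_I\eta_t\phi_{t+1}\Big)^2.\tag{19}$$

On $I$ we have $\phi_{t+1}-\phi_t=(1+o(1))\frac{4\mu}3\eta_t\phi_{t+1}$. Since $\phi_T=1$ and $\phi_{t_0}=o(1)$, the sum on the right of (19) equals $(1+o(1))\frac3{4\mu}$.

Also, $w_{t+1}\le\omega_{t+1}^{5/3}\le\varepsilon^{-1/3}\omega_{t+1}^2$ on $I$, so (10) gives $\sum_Iw_{t+1}\eta_t^2=o(\varepsilon)$. By (16), the sum on the left of (19) is at most $U/c$ for some positive $U=|u_T|+o(\varepsilon)$.

Because $U=O(\varepsilon)$, the quantity $X$ grows at least like $1/\varepsilon$, and the term $O(\ln\Lambda)$ in (17) is negligible. Hence

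$$YU\ge(1-o(1))\frac{9c\zeta}{16\mu^2}.$$

By (18) and the inequality of arithmetic and geometric means,

$$(1+o(1))\varepsilon^2\ge U^2+\frac{\sigma_{\rm c}^2Y^2}{\rho^2n_{\rm c}}\ge\frac{2\sigma_{\rm c}YU}{\rho\sqrt{n_{\rm c}}}.$$

Substituting $c^2=\frac23\mu^2(\kappa-\frac53)$ gives

$$n_{\rm c}\ge(1-o(1))\frac{27}{32}\Big(\kappa-\frac53\Big)\frac{\sigma_{\rm c}^2\zeta^2}{\mu^2\rho^2\varepsilon^4},$$

which proves (b). ∎
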